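# Online Bidding under RoS Constraints with Unknown and Correlated Values: The Optimal Regret–Violation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an advertiser who maximizes value over $T$ stochastic auctions, under budget and Return-on-Spend (RoS) constraints, and who learns the value of an impression only by winning it. Vijayan et al. (WWW 2025) bound regret and RoS violation at the scale $\sqrt{\bar vT\log(|\mathcal B|T)/V}$, where $\mathcal B$ is the bid set, $\bar v$ the mean value and $V$ the optimal value per round. They conjecture that a dependence on $V$ is necessary. We show that it is not, and we determine the trade-off between regret and violation up to constant factors. For every target $R$, we give a polynomial-time algorithm with regret $O(R)$ whose violations are $O(T/R+\sqrt{T\log(T/R)})$ with probability one. The constants are absolute. The value may be arbitrarily correlated with the competing bids, and no feedback is needed about bids above the one submitted. A matching lower bound holds for first-price auctions with four bids, independent values and full feedback. A variant of the algorithm never exceeds a budget of $\rho T$ and has regret $O(\sqrt T/\rho)$.

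## 1 Introduction

Advertisers commonly give an automated bidder two limits. The budget caps total spending, and the RoS target requires the value obtained to cover the amount spent. The bidder should collect as much value as these limits allow. In a new campaign it must do so without knowing what impressions are worth, and it can find out only by buying them.

Vijayan, Feng, Padmanabhan, Shanmugam, Suggala and Wang [21] formalize this problem for i.i.d. monotone auctions. Their algorithm, UCB-RoS, needs no strictly feasible (Slater) point. Its guarantees, however, deteriorate as the optimal value shrinks and as the bid set grows. Its analysis also treats the value as independent of the auction, although valuable impressions tend to attract higher competing bids.

We ask which pairs of regret and violation are achievable with no condition on the optimal value, on the number of bids, or on the joint law of values and competing bids.

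### 1.1 Our Main Result

As in [21], regret is measured against the best fixed distribution over bids that satisfies both constraints in expectation.

**Theorem** (Informal; see Theorems 3.5 and 4.1). *For every $R\in[1,T/2]$, there is an algorithm with regret $O(R)$ whose RoS and budget violations are, at all times and with probability one,*
$$O\Big(\frac TR+\sqrt{T\log(T/R)}\Big).$$
*This trade-off is optimal up to constant factors. For a budget $\rho T$ with $\rho\le1$, regret $O(\sqrt T/\rho)$ and RoS violation $O(\sqrt{T\log T})$ are achievable with no budget violation.*

**Comparison to prior work.** Let $L=\log(|\mathcal B|T)$. In the setting of [21], $V\le\bar v$.

| | Regret | RoS violation | Budget violation |
|---|---|---|---|
| UCB-RoS [21] | $\sqrt{\bar vTL/V}+\bar v^2L/V^2$ | $\sqrt{\bar vTL/V}$ | $\sqrt{TL}$ |
| Theorem 3.5(a), $R=\sqrt{T/\log T}$ | $\sqrt{T/\log T}$ | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |
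| Theorem 3.5(b), $R=\sqrt T$ | $\sqrt T/\rho$ | $\sqrt{T\log T}$ | $0$ |

Our bounds involve neither $V$ nor $|\mathcal B|$, which disproves the conjecture in [21]. Even when both are constants, the second row lowers the regret by a factor of $\log T$ at the same violation.

**Our core strengths.** The algorithm allows any joint law of value and auction. It looks only at the outcomes of bids no larger than its own. In a second-price auction with a fixed tie rule, it therefore needs only the price and the value of the impressions it wins. Our lower bounds hold with independent values and full feedback, so neither extension costs more than a constant factor in the worst case.

**Computational aspects.** The bid distribution changes $O(\log T)$ times. The whole run solves $O(|\mathcal B|\log T)$ linear programs (LPs), each with $O(|\mathcal B|)$ variables and constraints.

### 1.2 Key Technical Contributions

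With correlated values, an entire value curve has to be learned, and a bid reveals only the part of the curve below it. We maintain a convex set of good bid distributions and its *envelope*, the least distribution that stochastically dominates all of them. A geometric mixture of a few members of the set gives enough data to evaluate every distribution under the envelope. The error does not depend on $|\mathcal B|$ (Lemma 3.1).

Without a Slater point, elimination is dangerous, because a slightly infeasible distribution can earn far more than the optimum and cause it to be discarded. We show that relaxing the constraints moves the optimum upward in stochastic order (Lemma 3.2). A discarded optimum therefore remains under the envelope, where it is still evaluated and can be chosen again.

Two savings then give the optimal rate. First, an opening stretch at the highest bid earns more than the benchmark. The estimation errors that affect regret are controlled by the same gap, so this gain pays for them. This produces the term $T/R$. Second, we start with narrow confidence bounds and a mild penalty for violation. We switch to wide bounds and a severe penalty only if the observed violation becomes large. By then the algorithm has earned enough surplus value to pay for the switch.

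### 1.3 Related Work

The closest work is [21]. Bidding under RoS constraints when the value is seen before bidding is studied in [1, 9, 11]. Unknown values without constraints are studied in [8, 23]. Hu et al. [14] treat constrained first-price bidding with unknown contextual uplift values. For the RoS constraint they assume a Slater point, and they assume that outcomes and competing bids are independent given the context. General constrained-bandit algorithms [3, 6, 7, 12] allow correlation, and several avoid Slater points, but their bounds grow polynomially with $|\mathcal B|$.

For online convex optimization without a Slater point, Yu, Lee and Lee [24] obtain regret $O(\sqrt T)$ and expected violation $O(\sqrt T\log T)$. V. Aggarwal [2] obtains regret $O(\sqrt T)$ and expected violation $O(\sqrt{T\log T})$ with noisy constraint values, and proves that regret $R$ forces violation $\Omega(\sqrt{T\log(T/R)})$. Our Theorem 4.1(a) is a bidding version of that lower bound. The algorithms of [2, 24] need unbiased gradient estimates, and their bounds scale with the gradient norm. In our problem the gradient is not observed after a loss, and its norm can be $\sqrt{|\mathcal B|}$.

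Several tools are borrowed. Balanced exploration among surviving mixed strategies comes from [5, 10]. Monotonicity of the optimal bid is used for elimination under one-sided feedback in [13, 22], and Lemma 3.2 is a lattice argument in the tradition of Topkis [20]. Confidence levels that depend on the ratio of horizon to sample size come from MOSS [4]. Lemma B.1 uses the offset symmetrization of [16]. Inequalities that trade violation against negative regret appear in [17], and switching to a second phase after a large violation appears in [7].

## 2 Preliminaries

The bid set $\mathcal B\subset\mathbb R_{\ge0}$ is finite and contains $0$. The horizon is $T\ge2$, the budget is $\rho T$ with $\rho>0$, and the RoS target is normalized to one. In round $t$, a triple $(v_t,x_t,p_t)$ is drawn i.i.d. from an unknown distribution:

- the *value* is $v_t\in[0,1]$;
- the *allocation function* $x_t:\mathcal B\to[0,1]$ is nondecreasing;
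- the *payment function* $p_t:\mathcal B\to[0,1]$ is nondecreasing, with $p_t(b)\le b$.

The three components may be dependent. The function $q_t=x_tp_t$ is nondecreasing, and $q_t(0)=0$.

The learner bids $b_t$ before seeing the triple. It wins with probability $x_t(b_t)$, spends $q_t(b_t)$, and receives $y_t=v_t\mathbf 1\{\text{win}\}$. It then observes $y_t$ and the restrictions of $x_t$ and $q_t$ to bids $b\le b_t$. In [21] the whole functions are observed.

A *strategy* is a distribution $w$ on $\mathcal B$. Let $r(b)=\mathbb E[v_tx_t(b)]$ and $q(b)=\mathbb E[q_t(b)]$, extended linearly to strategies. The function
$$g(w)=q(w)-\min\{r(w),\rho\}\le1$$
is nonpositive exactly when $w$ meets both constraints in expectation.

**Analysis setup.** The benchmark and the regret are
$$V=\max\{r(w):g(w)\le0\},\qquad \mathsf{Regret}=TV-\mathbb E\sum_{t=1}^Tv_tx_t(b_t).$$
When the value is independent of the auction, $r(b)=\bar v\,\mathbb E[x_t(b)]$, and these are the definitions of [21]. We track both violations at every time through
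$$D_t=\max\Big\{\sum_{i\le t}\big(q_i(b_i)-y_i\big),\ \sum_{i\le t}\big(q_i(b_i)-\rho\big)\Big\},\qquad D_0=0.$$
The first sum is the *RoS violation* and the second is the *budget violation*. In [21], $v_ix_i(b_i)$ appears in place of $y_i$. The two have the same expectation, and they are equal when allocations are deterministic.

Let $w_t$ be the law of $b_t$ given the past, and put $G_t=\sum_{i\le t}g(w_i)_+$. Then $\mathsf{Regret}=\mathbb E\sum_t(V-r(w_t))$. Centering the terms of the two sums in $D_t$ gives two martingales. Let $M\ge0$ be the largest value that either takes at times $0,\dots,T$. By Fact A.2, for every algorithm and every $y>0$,
$$D_t\le G_t+M,\qquad \mathbb EM^2\le8T,\qquad \mathbb P(M\ge y)\le2e^{-y^2/(2T)}.\tag{2.1}$$

**Stochastic order.** Let $S_w(b)=\sum_{b'\ge b}w(b')$, and write $w\preceq w'$ if $S_w\le S_{w'}$ pointwise. Every nonincreasing $S:\mathcal B\to[0,1]$ with $S(0)=1$ equals $S_w$ for exactly one strategy $w$. Let $\top$ be the strategy that always submits the highest bid.

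Write $r(b)=\sum_{b'\le b}\mu(b')$. Then $\mu$ is a nonnegative measure of mass at most one, and
$$r(w)=\sum_b\mu(b)S_w(b),\qquad \ell(w):=r(\top)-r(w)=\sum_b\mu(b)\big(1-S_w(b)\big)\in[0,1].$$
We put $\Delta=r(\top)-V\in[0,1]$. For a random variable $X$, we write $\|X\|=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$.

## 3 Envelope-RoS

Our algorithm runs one subroutine, $\mathsf{Env}(\Lambda,K,Q)$, at most twice. Its parameters are a penalty $\Lambda\ge1$, a violation scale $K$ and a regret scale $Q$. We always require
$$K\ge Q>0,\qquad z:=\frac{KQ}{1024\,T}\ge1.$$

The subroutine works in epochs of lengths $n_k=2^{k-1}\lceil2000K\rceil$. Epoch $k$ is *complete* if $n_1+\dots+n_k\le T$. Define
$$\theta_k=\frac{n_k}T,\qquad \eta_k=\frac KT\theta_k^{-3/4},\qquad \tau_k=\frac QT\theta_k^{-3/4}.$$
Sums over $k$ range over complete epochs. For these epochs $\theta_k\le1$ and $\sum_k\theta_k^{1/4}\le7$. Since $n_k\eta_k=K\theta_k^{1/4}$ and $n_k\tau_k=Q\theta_k^{1/4}$, we get
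$$\tau_k\le\eta_k\le\tfrac1{2000},\qquad\sum_k\eta_k\le\tfrac3{2000},\qquad\sum_kn_k\eta_k\le7K,\qquad\sum_kn_k\tau_k\le7Q.\tag{3.1}$$
If $n_1>T$, the subroutine simply plays $\top$ throughout. We now describe it for $n_1\le T$.

**Exploring under the envelope.** Epoch $k$ starts with a nonempty polytope $\mathcal A_k$ of strategies, where $\mathcal A_1=\{\top\}$. Its envelope and the set of strategies under the envelope are
$$\bar S_k(b)=\max_{w\in\mathcal A_k}S_w(b),\qquad\mathcal D_k=\{w:S_w\le\bar S_k\}.$$
In particular, $\mathcal D_1$ contains all strategies. For each integer $j\ge0$ with $4^j\eta_k\le1$, define the *level*
$$I_j=\{b:4^{-j-1}<\bar S_k(b)\le4^{-j}\}.$$
Levels are intervals of bids, and $0\in I_0$. Empty levels are ignored. Let $I_*$ be the set of remaining bids. On $I_*$ we have $\bar S_k\le\eta_k$.

For each level, choose $w^j\in\mathcal A_k$ to maximize $S_w(\max I_j)$. Throughout the epoch, bids are drawn independently from the mixture $u^k\in\mathcal A_k$ of the $w^j$ with weights proportional to $2^{-j}$. The weight of $w^j$ is at least $2^{-j-1}$, so
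$$S_{u^k}(b)\ge8^{-j-1}\qquad\text{for all }b\in I_j.\tag{3.2}$$

**Constructing confidence bounds.** If $y_t>0$, the learner draws a mark $m_t\le b_t$ with $\mathbb P(m_t\le b)=x_t(b)/x_t(b_t)$ for $b\le b_t$. Otherwise it sets $m_t=0$. Then $\mathbb E[y_t\mathbf 1\{m_t\le b\}\mid b_t]=r(\min\{b,b_t\})$. Hence, in epoch $k$ and given the earlier epochs,
$$\mathbb E\big[y_t\mathbf 1\{m_t=b\}\big]=\mu(b)S_{u^k}(b).\tag{3.3}$$
At the end of the epoch, set $\hat\mu_k=0$ on $I_*$ and
$$\hat\mu_k(b)=\frac1{n_kS_{u^k}(b)}\sum_{t\in\text{epoch }k}y_t\mathbf 1\{m_t=b\}\quad(b\notin I_*),\qquad\hat r_k(w)=\sum_b\hat\mu_k(b)S_w(b).$$
Define $\hat q_k$ in the same way, with $q_t(b_t)$ in place of $y_t$ and $q_t$ in place of $x_t$. Both estimates are affine and nondecreasing for $\preceq$. Finally, put
$$\hat g_k=\hat q_k-\min\{\hat r_k,\rho\},\qquad\tilde\ell(w)=\hat r_1(\top)-\hat r_1(w)\in[0,1].$$

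The following lemma, proved in Appendix B, splits the error of $\hat r_k$ into a shift common to all strategies and a remainder that is small when $\ell$ is small.

**Lemma 3.1.** *For each complete epoch $k$, there are random variables $e_k\in[-\eta_k,\eta_k]$ and $X_k\ge0$, with $\|X_k\|\le\tau_k\sqrt{\theta_k}/z$, such that everywhere on $\mathcal D_k$*
$$|\hat r_k-r-e_k|\le\min\{2\eta_k\ell,\,4\eta_k\tilde\ell\}+X_k,\qquad|\hat q_k-q|\le3\eta_k+X_k,\qquad4\eta_k\tilde\ell\le8\eta_k\ell+X_k.$$

**Updating the bid.** With the width $\omega_k=4\eta_k\tilde\ell+\tau_k$, define
$$\mathrm{Up}_k=\hat r_k+\omega_k-\Lambda(\hat g_k-30\eta_k)_+,\qquad\mathrm{Low}_k=\hat r_k-\omega_k-\Lambda(\hat g_k-10\eta_k)_+,$$
$$\mathcal A_{k+1}=\Big\{w\in\mathcal D_k:\mathrm{Up}_k(w)\ge\max_{\mathcal D_k}\mathrm{Low}_k\Big\}.$$
Each of $\mathrm{Up}_k$ and $\mathrm{Low}_k$ is a minimum of three affine functions, and $\mathrm{Up}_k\ge\mathrm{Low}_k$. So $\mathcal A_{k+1}$ is a nonempty polytope. This completes the definition of $\mathsf{Env}$.

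> **Algorithm 3.1: Envelope-RoS**
>
> **Input:** $\mathcal B$, $\rho$, $T$, a target $R\in[1,T/2]$ and a penalty $\Lambda\ge1$.
>
> **Initialize:** $K_1=32\max\{T/R,\sqrt T\}$, $\ Q_1=32\min\{R,\sqrt T\}$, $\ K_2=32\sqrt{T\log(10T/R)}$, $\ H=4000(K_1+K_2)$.
>
> 1. Run $\mathsf{Env}(\Lambda,K_1,Q_1)$ until $D_t\ge H$.
> 2. Run a fresh copy of $\mathsf{Env}(T,K_2,K_2)$ until $D_t\ge2H$.
> 3. Bid $0$ in all remaining rounds.
>
> The algorithm ends after round $T$. Its *guarded* version also jumps to Step 3 as soon as total spending exceeds $\rho T-1$.

The requirement on $z$ holds, with $z=1$ in Step 1 and $z=\log(10T/R)$ in Step 2.

**Computational complexity.** In each epoch, one LP gives $\max_{\mathcal D_k}\mathrm{Low}_k$. One LP per bid gives the next envelope and the strategies $w^j$. There are $O(\log T)$ epochs.

**Regret and constraint violation bound.** Call $(r',q')$ a *monotone pair* if both functions are affine on strategies and nondecreasing for $\preceq$. For a slack $s\ge0$, its penalized objective is
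$$f'_s=r'-\Lambda(g'-s)_+,\qquad\text{where }g'=q'-\min\{r',\rho\}.$$
We write $f_s$ for the objective of the true pair $(r,q)$. The next two lemmas are proved in Appendix C.

**Lemma 3.2.** *For every monotone pair and every $s\ge0$, there are a maximizer $w'$ of $f'_0$ on $\mathcal D_k$ and a maximizer $w''$ of $f'_s$ on $\mathcal D_k$ with $w'\preceq w''$.*

To describe the effect of one epoch, define
$$h_s=r(\top)-f_s=\ell+\Lambda(g-s)_+,\qquad\Delta_k=\min_{\mathcal D_k}h_0,\qquad\chi_k=\mathbf 1\{X_k>\tau_k\},\qquad Y_k=X_k\chi_k.$$
The benchmark strategy shows that $\Delta_1\le\Delta$. The event $\chi_k=1$ represents a failure of the confidence bounds. Such failures are not rare in Step 1, so we need to bound the damage they do.

**Lemma 3.3.** *For every complete epoch $k$:*

(a) *every $w\in\mathcal A_{k+1}$ satisfies $h_{40\eta_k}(w)\le(1+64\eta_k)\Delta_k+16\tau_k+20\Lambda Y_k$;*

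(b) *$\Delta_{k+1}\le\Delta_k+\Lambda(8\eta_k\chi_k+6Y_k)$;*

(c) *if $\Lambda=1$, then $\Delta_{k+1}\le(1+16\eta_k\chi_k)\Delta_k+12Y_k$.*

Summing over epochs gives one guarantee for each use of the subroutine. The proof is in Appendix D.

**Proposition 3.4.** *Run $\mathsf{Env}(\Lambda,K,Q)$ for $T$ rounds.*

(a) *For every random time $\sigma$ with $\min\{n_1,T\}\le\sigma\le T$,*
$$\mathbb E\Big[\sum_{t\le\sigma}\big(V-r(w_t)\big)+\Lambda(G_\sigma-3000K)_+\Big]\le\begin{cases}2000\,Q&\text{if }\Lambda=1,\\3000\,\Lambda K&\text{if }\Lambda>1.\end{cases}$$

(b) *If $\Lambda=T$ and $Q=K$, then with probability at least $1-8e^{-z}$, both $\sum_{t\le T}(V-r(w_t))_+$ and $G_T$ are at most $3000K$.*

**Theorem 3.5.** *The following hold for every instance of Section 2 and every $R\in[1,T/2]$, with absolute constants.*

(a) *Algorithm 3.1 with $\Lambda=1$ has $\mathsf{Regret}\le O(R)$. With probability one,*
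$$\max_{t\le T}D_t\le O\Big(\frac TR+\sqrt{T\log(T/R)}\Big).$$

(b) *Let $\rho\le1$ and $R\ge\sqrt T$. The guarded version with $\Lambda=3/\rho$ has $\mathsf{Regret}\le O(R+\sqrt T/\rho)$. With probability one, it spends at most $\rho T$ and its RoS violation is at most $O(\sqrt{T\log(T/R)})$ at all times.*

*Proof.* We first analyze the unguarded algorithm for any $\Lambda\ge1$. The quantity $D_t$ increases by at most one per round, and it does not increase when the bid is $0$. Therefore
$$\max_{t\le T}D_t\le2H+1,\tag{3.4}$$
which is the violation bound in (a).

Let $\sigma$ be the first time at which $D_t\ge H$, with $\sigma=T$ if there is none. Put
$$\mathcal E=\{D_\sigma\ge H\},\qquad D^*=\max_{0\le t\le\sigma}D_t,\qquad\Gamma=(D^*-3001K_1)_+.$$
Up to time $\sigma$, the algorithm agrees with an uninterrupted run of $\mathsf{Env}(\Lambda,K_1,Q_1)$. Since $H$ exceeds the length $n_1$ of that run's first epoch, $\sigma\ge\min\{n_1,T\}$. By (2.1),
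$$\Gamma\le(G_\sigma-3000K_1)_++(M-K_1)_+,\qquad\mathbb E(M-K_1)_+\le\frac{\mathbb EM^2}{4K_1}\le\frac{2T}{K_1}\le Q_1.$$
Let $B$ be the bound of Proposition 3.4(a) for this run. Then
$$\mathbb E\sum_{t\le\sigma}\big(V-r(w_t)\big)+\Lambda\,\mathbb E\Gamma\le B+\Lambda Q_1.\tag{3.5}$$

Next, condition on the history up to $\sigma$ on the event $\mathcal E$. Couple Step 2 with a copy of $\mathsf{Env}(T,K_2,K_2)$ that runs for $T$ rounds without interruption. Here $e^{-z}=R/(10T)$. With probability at least $1-10e^{-z}=1-R/T$, the copy satisfies both the conclusion of Proposition 3.4(b) and $M\le K_2$. In that case, throughout Step 2,
$$D_t\le H+1+3001K_2<2H.$$
So Step 3 is never reached, and $\sum_{t>\sigma}(V-r(w_t))\le3000K_2$. In the remaining case this sum is at most $T$. Since $\Gamma\ge4000K_2$ on $\mathcal E$,
$$\mathbb E\sum_{t>\sigma}\big(V-r(w_t)\big)\le3000K_2\,\mathbb P(\mathcal E)+R\le\mathbb E\Gamma+R.$$
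Adding this to (3.5) gives
$$\mathsf{Regret}+(\Lambda-1)\,\mathbb E\Gamma\le B+\Lambda Q_1+R.\tag{3.6}$$
For $\Lambda=1$, the right side is $2001Q_1+R=O(R)$. This proves (a).

For (b), we have $K_1=Q_1=32\sqrt T$. No round costs more than one, so the guard enforces the budget. Inequality (3.4) still holds and gives the RoS bound.

Couple the guarded and unguarded runs, and suppose the guard triggers after $\nu\ge0$ rounds. Then $\rho(T-\nu)<1+D_\nu$. In the unguarded run, $\max_tD_t\le2D^*+1$. This follows from (3.4) on $\mathcal E$, and from $\sigma=T$ otherwise. The value lost to the guard is therefore at most
$$T-\nu\le\frac{2+2D^*}\rho\le\frac{2+6002K_1+2\Gamma}\rho.$$
Since $\Lambda-1\ge2/\rho$, inequality (3.6) absorbs the term $2\mathbb E\Gamma/\rho$. The remaining terms total $O(R+\sqrt T/\rho)$. ∎

The subroutine alone also removes $V$ and $|\mathcal B|$ from the high-probability theorem of [21]. The proof is in Appendix E.

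**Theorem 3.6** (High probability bounds). *Let $\delta\in(0,1)$ and $K=32\sqrt{T\log(11/\delta)}$. With probability at least $1-\delta$, the run of $\mathsf{Env}(T,K,K)$ satisfies*
$$TV-\sum_{t=1}^Tv_tx_t(b_t)\le3001K\qquad\text{and}\qquad\max_{t\le T}D_t\le3001K.$$

## 4 Lower Bounds

Call an instance *simple* if it is a first-price auction with ties resolved for the learner, with $|\mathcal B|\le4$, $\rho=1/2$ and $V\ge1/8$, and with the value independent of the highest competing bid. In this section the learner knows $T$ and $\mathcal B$, and it sees both the value and the highest competing bid after every round.

**Theorem 4.1.** *Suppose that on every simple instance an algorithm has regret at most $R$, expected RoS violation at most $C$, and expected budget violation at most $C'$, where $R\ge1$ and $C,C'\ge0$.*

(a) *If $R<T/32$, then $C\ge\frac1{16}\sqrt{T\log(T/(32R))}$.*

(b) *If $R\le\sqrt T/400$, then $\min\{C,C'\}\ge T/(160000\,R)$.*

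*Proof.* (a) Let $L=\log(T/(32R))$ and $\epsilon=\frac14\sqrt{L/T}\le\frac14$. Take $\mathcal B=\{0,\frac12-\epsilon,\frac12\}$, with the competing bid uniform on the two positive bids. The value is Bernoulli with mean $\frac12$ under $P_0$ and with mean $\frac12-\epsilon$ under $P_1$. The middle bid is feasible in both instances, so both are simple. Let $N$ count the rounds in which the learner bids $\frac12$.

Under $P_0$, the bid $\frac12$ is feasible and earns $\frac12$, while the other bids earn at most $\frac14$. Hence $P_0(N<T/2)\le8R/T$. The laws of the whole interaction satisfy $\mathrm{KL}(P_1\|P_0)\le4T\epsilon^2=L/4$. If $P_1(N<T/2)\ge\frac12$, then Fact A.4 gives
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac12\log\frac T{8R}-\log2=\frac L2,$$
a contradiction. So $\mathbb E_1N\ge T/4$. The expected RoS violation under $P_1$ equals $\epsilon\,\mathbb E_1N\ge\sqrt{TL}/16$.

(b) Let $a=(200R)^2/T\le\frac14$ and $\delta=50R/T\le a/800$. There are three positive bids $\beta_1<\beta_2<\beta_3$. Under $P_\pm$, the competing bid equals them with probabilities $(1-2a,\ a\pm\delta,\ a\mp\delta)$. The three bids then win with probabilities $(1-2a,\ 1-a\pm\delta,\ 1)$. We have
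$$\mathrm{KL}(P_+\|P_-)=2T\delta\log\frac{a+\delta}{a-\delta}\le\frac{8T\delta^2}a=\frac12.$$
If $N$ counts the rounds with bid $\beta_2$, Fact A.4 gives $\mathbb E_+N-\mathbb E_-N\le T/2$.

For each constraint function $c\in\{q-r,\ q-\rho\}$, we choose the value and the bids so that
$$r(b)-\lambda c(b)\le A\pm\kappa\delta\,\mathbf 1\{b=\beta_2\}\ \text{ under }P_\pm,\qquad V_-\ge A,\qquad V_+\ge A+\tfrac34\kappa\delta,\tag{4.1}$$
for some $\lambda\in[0,4a]$, $\kappa\ge\frac13$ and $A\ge\frac38$.

*For the RoS constraint*, let $v_t\equiv\frac12$ and $\gamma=(1-2a)/4$, and take the bids $(\frac14,\frac12,\frac12+\gamma)$. On them, $c=q-r$ equals $(-\gamma,0,\gamma)$. The first inequality of (4.1) holds with $\lambda=a/(2\gamma)$, $A=(1-a)/2$ and $\kappa=\frac12$. The equal mixture of $\beta_1$ and $\beta_3$ is feasible and gives the bound on $V_-$. The bid $\beta_2$ is feasible and gives the bound on $V_+$.

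*For the budget constraint*, let $v_t\equiv1$, so that every bid meets the RoS constraint. Take the bids $\big(\frac1{4(1-2a)},\frac1{2(1-a)},\frac34\big)$. On them, $c=q-\rho$ equals $(-\frac14,\pm\delta\beta_2,\frac14)$. The first inequality of (4.1) holds with $\lambda=4a$, $A=1-a$ and $\kappa=1-4a\beta_2\ge\frac13$. At the bid $0$ it reads $2a\le1-a$. The equal mixture of $\beta_1$ and $\beta_3$ again gives the bound on $V_-$. Under $P_+$, the mixture of $\beta_1$ and $\beta_2$ with $c=0$ puts weight at most $4\delta\le\frac14$ on $\beta_1$, which gives the bound on $V_+$.

In either case, let $C''$ be the assumed bound on the relevant violation. Regret plus $\lambda$ times the expected violation equals $TV-\mathbb E\sum_t(r-\lambda c)(b_t)$. So (4.1) gives
$$R+4aC''\ge\kappa\delta\big(\tfrac34T-\mathbb E_+N\big),\qquad R+4aC''\ge\kappa\delta\,\mathbb E_-N.$$
Averaging the two yields $R+4aC''\ge\kappa\delta T/8\ge2R$. Thus $C''\ge R/(4a)=T/(160000R)$. ∎

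**Corollary 4.2.** *There is an absolute constant $c_0$ with the following property. For $c_0\le R\le T/c_0$, among algorithms with regret at most $R$ on every instance, the smallest worst-case expected RoS violation is*
$$\Theta\Big(\frac TR+\sqrt{T\log(T/R)}\Big).$$
*For $\rho=1/2$, the minimax regret of algorithms that never exceed the budget is $\Theta(\sqrt T)$.*

*Proof.* For the upper bounds, apply Theorem 3.5(a) with $R$ divided by a constant, and Theorem 3.5(b) with $R=\sqrt T$. For the lower bounds, apply Theorem 4.1. When $R>\sqrt T/400$, the term $T/R$ is $O(\sqrt T)$ and is covered by part (a). The last claim uses part (b) with $C'=0$. ∎

## 5 Conclusion and Future Work

We have determined, up to constant factors, the worst-case trade-off between regret and RoS violation for bidding with unknown values. It does not depend on the optimal value or on the number of bids, and it is unchanged by correlation and by one-sided feedback. We made no attempt to optimize the constants, which are too large for direct practical use. We also do not claim that the factor $1/\rho$ under a hard budget is the best possible. It would be interesting to know whether the envelope method extends to contextual bidding or to several budgets, where optimal strategies need not be ordered as in Lemma 3.2.

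## References

[1] G. Aggarwal, G. Fikioris, M. Zhao. No-regret algorithms in non-truthful auctions with budget and ROI constraints. arXiv:2404.09832, 2024.

[2] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

[3] S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[4] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[5] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. J. ACM, 2018.

[6] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS, 2024.

[7] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS, 2022.

[8] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. STOC, 2024.

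[9] Y. Deng, Y. Li, W. Tang, H. Zhang. No-regret online autobidding algorithms in first-price auctions. arXiv:2510.16869, 2025.

[10] M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.

[11] Z. Feng, S. Padmanabhan, D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. WWW, 2023.

[12] H. Guo et al. Triple-optimistic learning for stochastic contextual bandits with general constraints. ICML, 2025.

[13] Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.

[14] Z. Hu, Y. Wen, Y. Yao, J. Zhang, Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448, 2026.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

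[17] M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.

[18] D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] D. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.

[21] S. Vijayan, Z. Feng, S. Padmanabhan, K. Shanmugam, A. Suggala, D. Wang. Online bidding under RoS constraints without knowing the value. WWW, 2025. arXiv:2503.03195.

[22] Q. Wang, Z. Yang, X. Deng, Y. Kong. Learning to bid in repeated first-price auctions with budgets. ICML, 2023.

[23] J. Weed, V. Perchet, P. Rigollet. Online learning in repeated auctions. COLT, 2016.

[24] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

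## A Standard Concentration Results

We use the following textbook facts; see [15, 18, 19].

**Fact A.1** (Ville). A nonnegative supermartingale that starts at $1$ ever reaches $y>0$ with probability at most $1/y$.

**Fact A.2** (Doob; Azuma–Hoeffding). Let $(M_t)$ be a martingale with $M_0=0$. Suppose that each increment, given the past, lies in an interval of length $2$. Then $\mathbb E\max_{t\le T}M_t^2\le4T$, and $\mathbb P(\max_{t\le T}M_t\ge y)\le e^{-y^2/(2T)}$ for $y>0$.

**Fact A.3** (Sub-exponential norm). The functional $\|\cdot\|$ is a norm. It satisfies $\mathbb EX^2\le2\|X\|^2$ and $\mathbb P(|X|>y)\le2e^{-y/\|X\|}$.

**Fact A.4** (Pinsker; data processing). The total variation distance between $P$ and $P'$ is at most $\sqrt{\mathrm{KL}(P\|P')/2}$. For every event $E$, $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$.

## B Proof of Lemma 3.1

We first bound relative deviations uniformly over nested sets.

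**Lemma B.1.** *Let $(a_i,m_i)_{i\le n}$ be i.i.d. in $[0,1]\times\mathcal B$. Let $\mathcal C$ be a family of subsets of $\mathcal B$ that is totally ordered by inclusion. Put $\hat\nu(E)=\frac1n\sum_ia_i\mathbf 1\{m_i\in E\}$ and $\nu=\mathbb E\hat\nu$. For every $\epsilon\in(0,1]$, there is a random variable $Z\ge0$ with $\|Z\|\le18/(n\epsilon)$ such that*
$$|\hat\nu(E)-\nu(E)|\le\epsilon\,\nu(E)+Z\qquad\text{for all }E\in\mathcal C.$$

*Proof.* We may assume that $\emptyset\in\mathcal C$. Let $\alpha=\epsilon/3$, let $\varepsilon_i$ be independent uniform signs, and put
$$W=\max_{E\in\mathcal C}\sum_i(\varepsilon_i-\alpha)a_i\mathbf 1\{m_i\in E\}\ge0.$$
Condition on the sample, and order the indices by the first set of $\mathcal C$ that contains $m_i$, placing the remaining indices last. Each sum above is then a partial sum of the independent terms $(\varepsilon_i-\alpha)a_i$. These terms satisfy
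$$\mathbb Ee^{2\alpha(\varepsilon_i-\alpha)a_i}\le e^{2\alpha^2a_i^2-2\alpha^2a_i}\le1.$$
Fact A.1 gives $\mathbb P(W>y)\le e^{-2\alpha y}$, and therefore $\mathbb Ee^{\alpha W}\le2$.

Let $Z_\pm=\max_{E\in\mathcal C}\big[\pm(\hat\nu-\nu)-\alpha(\hat\nu+\nu)\big](E)\ge0$. By Jensen's inequality, $\mathbb Ee^{n\alpha Z_\pm/2}$ does not decrease if $\nu$ is replaced by the measure $\hat\nu'$ of an independent second sample. Exchanging the $i$th points of the two samples preserves their joint law and the sum $\hat\nu+\hat\nu'$. We may therefore multiply the $i$th term of $\hat\nu-\hat\nu'$ by $\varepsilon_i$. The resulting maximum is at most $(W'+W'')/n$, where $W'$ and $W''$ each have the law of $W$. By Cauchy–Schwarz,
$$\mathbb Ee^{n\alpha Z_\pm/2}\le\mathbb Ee^{\alpha W}\le2,$$
so $\|Z_\pm\|\le6/(n\epsilon)$.

For $E\in\mathcal C$, the deviation $d=|\hat\nu(E)-\nu(E)|$ satisfies $d\le\alpha(2\nu(E)+d)+Z_++Z_-$. Since $\alpha\le\frac13$, it follows that $d\le\epsilon\nu(E)+\frac32(Z_++Z_-)$. Take $Z=\frac32(Z_++Z_-)$. ∎

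*Proof of Lemma 3.1.* Condition on the earlier epochs and omit the index $k$. Put $\xi=\hat\mu-\mu$. For each level $I_j$, apply Lemma B.1 with $\epsilon=4^j\eta$ and
$$a_t=8^{-j-1}\,y_t\,\mathbf 1\{m_t\in I_j\}/S_u(m_t),$$
which lies in $[0,1]$ by (3.2). For $j=0$, let $\mathcal C$ consist of the final segments of $I_0$. For $j\ge1$, let it consist of the initial segments of $I_j$. By (3.3), after multiplying by $8^{j+1}$, all these segments $E$ satisfy
$$|\xi(E)|\le4^j\eta\,\mu(E)+Z_j,\qquad\text{with }\|Z_j\|\le\frac{144\cdot2^j}{n\eta}.\tag{B.1}$$
The norm bound is deterministic, so it also holds unconditionally.

For $w\in\mathcal D$, write
$$\hat r(w)-r(w)-\xi(I_0)=-\sum_{b\in I_0}\xi(b)\big(1-S_w(b)\big)+\sum_{j\ge1}\sum_{b\in I_j}\xi(b)S_w(b)-\sum_{b\in I_*}\mu(b)S_w(b).$$
We bound the absolute value of each part.

- On $I_0$, we have $1-S_w=\int_0^1\mathbf 1\{1-S_w>y\}\,dy$, and these sets are final segments. By (B.1), the first sum contributes at most $\eta\sum_{b\in I_0}\mu(b)(1-S_w(b))+Z_0$.
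- On $I_j$ with $j\ge1$, we have $S_w=\int_0^{4^{-j}}\mathbf 1\{S_w>y\}\,dy$, and these sets are initial segments. This level contributes at most $\eta\mu(I_j)+4^{-j}Z_j$.
- On $I_*$, we have $S_w\le\eta$. The last sum contributes at most $\eta\mu(I_*)$.

Outside $I_0$, we have $1-S_w\ge\frac34$. The total is therefore at most $2\eta\ell(w)+\sum_{j\ge0}4^{-j}Z_j$.

Let $e$ be the point of $[-\eta,\eta]$ nearest to $\xi(I_0)$. By (B.1), $|\xi(I_0)-e|\le Z_0$. With $Z=Z_0+\sum_{j\ge0}4^{-j}Z_j$, we obtain
$$|\hat r-r-e|\le2\eta\ell+Z\ \text{ on }\mathcal D,\qquad\|Z\|\le\frac{432}{n\eta}.$$
The same argument applies to $q$. Using $q(\top)-q(w)\le1$, it gives $|\hat q-q|\le3\eta+Z'$ on $\mathcal D$, with $\|Z'\|\le432/(n\eta)$.

Now apply Lemma B.1 to the first epoch, with $a_t=y_t$, $\epsilon=\frac12$ and the final segments of $\mathcal B$. Integrating as above gives $|\tilde\ell-\ell|\le\ell/2+\tilde Z$ for all strategies, with $\|\tilde Z\|\le36/n_1$. Hence
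$$2\eta\ell\le4\eta\tilde\ell+4\eta\tilde Z,\qquad4\eta\tilde\ell\le8\eta\ell+4\eta\tilde Z.$$
So $X=Z+Z'+4\eta\tilde Z$ satisfies the three inequalities of the lemma.

Since $n_k\eta_k^2$ decreases with $k$, we have $\|4\eta\tilde Z\|\le144\eta_1^2/(n\eta)\le1/(n\eta)$. Therefore $\|X\|\le1024/(n\eta)=\tau\sqrt\theta/z$. ∎

## C Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Start with any maximizers $w'$ and $w''$. Let $\underline w$ and $\overline w$ be the strategies with tails $\min\{S_{w'},S_{w''}\}$ and $\max\{S_{w'},S_{w''}\}$. The strategies $u_\alpha=(1-\alpha)\underline w+\alpha\overline w$, for $\alpha\in[0,1]$, form an increasing chain in $\mathcal D_k$. They satisfy $u_\alpha+u_{1-\alpha}=w'+w''$.

Since $q'$ is monotone, we can choose $\alpha$ with $q'(u_\alpha)=q'(w')$. Since both functions are affine,
$$q'(u_{1-\alpha})=q'(w''),\qquad r'(u_\alpha)+r'(u_{1-\alpha})=r'(w')+r'(w'').$$
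For fixed $q'$, both objectives are strictly increasing in $r'$. Optimality thus gives $r'(u_\alpha)\le r'(w')$ and $r'(u_{1-\alpha})\le r'(w'')$, and both must be equalities. So we may replace $w'$ and $w''$ by the comparable maximizers $u_\alpha$ and $u_{1-\alpha}$.

If $w'\preceq w''$, we are done. Otherwise $w''\preceq w'$, and $d=r'(w')-r'(w'')\ge0$. Optimality of $w'$ for $f'_0$ gives $\Lambda[g'(w')_+-g'(w'')_+]\le d$. For all real $y_1,y_2$,
$$(y_1-s)_+-(y_2-s)_+\le\max\{0,\ (y_1)_+-(y_2)_+\}.$$
Hence $\Lambda[(g'(w')-s)_+-(g'(w'')-s)_+]\le d$, which says that $f'_s(w')\ge f'_s(w'')$. So $w'$ maximizes both objectives, and we can take $w''=w'$. ∎

*Proof of Lemma 3.3.* We omit the index $k$ except on $\mathcal A$, $\mathcal D$ and $\Delta$. Say that a monotone pair has *excess* $y\ge0$ if, on $\mathcal D_k$,
$$|\hat r-r'-e|\le\omega+y,\qquad|\hat q-q'|\le4\eta+y.$$
Since $|e|\le\eta$ and $0\le\omega\le5\eta$, such a pair satisfies $|\hat g-g'|\le10\eta+2y$. The definitions of $\mathrm{Up}$ and $\mathrm{Low}$ then give, on $\mathcal D_k$,
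$$\mathrm{Low}-e\ge f'_0-2\omega-3\Lambda y,\qquad\mathrm{Up}-e\le f'_{40\eta}+2\omega+3\Lambda y.\tag{C.1}$$
When $y=0$, they also give $\mathrm{Low}-e\le f'_{20\eta}\le\mathrm{Up}-e$. In that case every maximizer of $f'_{20\eta}$ on $\mathcal D_k$ belongs to $\mathcal A_{k+1}$. Lemma 3.2 now shows:

$(\ast)$ *If a monotone pair has excess $0$, then some maximizer of $f'_0$ on $\mathcal D_k$ lies in $\mathcal D_{k+1}$.*

By Lemma 3.1 and the inequalities $X\le\tau+Y$ and $\tau\le\eta$, the true pair has excess $Y$. They also give $\omega\le8\eta\ell+2\tau+Y$. Let $w^\circ$ minimize $h_0$ on $\mathcal D_k$, so that $\ell(w^\circ)\le\Delta_k$.

(a) For $w\in\mathcal A_{k+1}$, we have $\mathrm{Up}(w)\ge\mathrm{Low}(w^\circ)$. By (C.1) and $\ell\le h_{40\eta}$,
$$h_{40\eta}(w)\le\Delta_k+2\omega(w)+2\omega(w^\circ)+6\Lambda Y\le\Delta_k+16\eta\big(h_{40\eta}(w)+\Delta_k\big)+8\tau+10\Lambda Y.$$
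Rearrange, using $\frac{1+x}{1-x}\le1+4x$ and $\frac1{1-x}\le2$ for $0\le x\le\frac12$.

(b), (c) If $\chi=0$, then $(\ast)$ applies to the true pair and gives $\Delta_{k+1}\le\Delta_k$. If $\chi=1$, then $Y=X$, and we consider the monotone pair
$$r'=\hat r-e,\qquad q'=\frac{3\eta\,q+X\,\hat q}{3\eta+X}.$$
By Lemma 3.1, $|\hat q-q'|\le3\eta$ on $\mathcal D_k$, so this pair has excess $0$. Also, $|r'-r|\le2\eta\ell+X$ and $|q'-q|\le X$. Hence, on $\mathcal D_k$,
$$|f'_0-f_0|\le(1+\Lambda)|r'-r|+\Lambda|q'-q|\le\Lambda(4\eta\ell+3X).$$
By $(\ast)$, some $w'\in\mathcal D_k\cap\mathcal D_{k+1}$ satisfies $f'_0(w')\ge f'_0(w^\circ)$. Thus
$$\Delta_{k+1}\le h_0(w')\le\Delta_k+4\Lambda\eta\big(\ell(w')+\ell(w^\circ)\big)+6\Lambda X.$$
The bound $\ell\le1$ gives (b). For (c), use $\ell(w')\le h_0(w')$ and $\ell(w^\circ)\le\Delta_k$, and rearrange as in (a). ∎

## D Proof of Proposition 3.4

If $n_1>T$, the subroutine always plays $\top$. Then $V-r(w_t)\le0$ for all $t$ and $G_T\le T\le3000K$, so both claims hold. Assume from now on that $n_1\le T$.

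Set $s_t=1$ in epoch $1$ and $s_t=40\eta_k$ in epoch $k+1$. The latter epoch has at most $2n_k$ rounds. By (3.1) and $K\ge32$,
$$\sum_{t\le T}s_t\le n_1+560K\le2561K.\tag{D.1}$$
In every round,
$$V-r(w_t)+\Lambda\big(g(w_t)-s_t\big)_+=h_{s_t}(w_t)-\Delta.\tag{D.2}$$
In epoch $1$, this quantity equals $-\Delta$.

(a) Let $\Phi=\sum_{t>n_1}(h_{s_t}(w_t)-\Delta)_+$. By (D.1) and (D.2), on every sample path,
$$\sum_{t\le\sigma}\big(V-r(w_t)\big)+\Lambda(G_\sigma-3000K)_+\le\Phi-n_1\Delta.\tag{D.3}$$

Lemma 3.1, Fact A.3 and $z\ge1$ give $\mathbb EX_k^2\le2\tau_k^2\theta_k$. Hence $\mathbb E\chi_k\le2\theta_k$ and $\mathbb EY_k\le2\tau_k\theta_k$. Since $T\theta_k=n_k$, (3.1) yields
$$T\sum_k\eta_k\,\mathbb E\chi_k\le14K,\qquad T\sum_k\mathbb EY_k\le14Q.\tag{D.4}$$

Let $d_k=(\Delta_k-\Delta)_+$, so that $d_1=0$, and let $d$ be the largest of the $d_k$. The strategy of epoch $k+1$ lies in $\mathcal A_{k+1}$. By Lemma 3.3(a),
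$$\Phi\le2Td+\sum_k2n_k\big(64\eta_k\Delta+16\tau_k+20\Lambda Y_k\big).$$
Using (3.1), (D.4) and $n_k\le T$, we get
$$\mathbb E\Phi\le2T\,\mathbb Ed+896K\Delta+224Q+560\Lambda Q.$$

Suppose that $\Lambda=1$. Lemma 3.3(c) gives
$$d_{k+1}\le(1+16\eta_k)d_k+16\eta_k\chi_k\Delta+12Y_k.$$
By (3.1), $\prod_k(1+16\eta_k)\le2$. So $d\le\sum_k(32\eta_k\chi_k\Delta+24Y_k)$, and (D.4) gives $T\,\mathbb Ed\le448K\Delta+336Q$. Therefore
$$\mathbb E\Phi\le1792K\Delta+1456Q\le n_1\Delta+2000Q.$$
The term $n_1\Delta$ cancels in (D.3), which proves the first case.

For general $\Lambda$, Lemma 3.3(b) and (D.4) give $T\,\mathbb Ed\le\Lambda(112K+84Q)\le196\Lambda K$. Hence $\mathbb E\Phi\le2072\Lambda K$, which proves the second case.

(b) By Lemma 3.1, Fact A.3 and the inequality $2^{i/2}\ge1+i/3$,
$$\sum_k\mathbb P(\chi_k=1)\le2\sum_ke^{-z/\sqrt{\theta_k}}\le2\sum_{i\ge0}e^{-z2^{i/2}}\le8e^{-z}.$$
Suppose that every $\chi_k$ is zero. Then Lemma 3.3(b) gives $\Delta_k\le\Delta\le1$ for all $k$. Since $\tau_k=\eta_k$, Lemma 3.3(a) gives $h_{s_t}(w_t)\le\Delta+80\eta_k\le2$ in epoch $k+1$. By (D.2) and (3.1),
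$$\sum_{t\le T}\big(V-r(w_t)\big)_+\le\sum_k160\,n_k\eta_k\le1120K.$$
Since $\Lambda=T$, we also have $(g(w_t)-s_t)_+\le2/T$ in every round. By (D.1), $G_T\le2561K+2\le3000K$. ∎

## E High Probability Bounds

*Proof of Theorem 3.6.* Here $z=\log(11/\delta)$ and $K^2/(2T)\ge z$. Consider three bad events:

- the conclusion of Proposition 3.4(b) fails, which has probability at most $8e^{-z}$;
- $M\ge K$, which has probability at most $2e^{-z}$ by (2.1);
- $\sum_{t\le T}\big(r(w_t)-v_tx_t(b_t)\big)\ge K$, which has probability at most $e^{-z}$ by Fact A.2.

Their total probability is at most $11e^{-z}=\delta$. Outside them, both quantities in the theorem are at most $3000K+K$. ∎
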